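\documentclass{article}
\usepackage{times,bm,amssymb,amsfonts,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}

\title{Simulated Annealing: Optimal polynomial-time guarantees\\ for non-convex optimization in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulated annealing is known to find a point whose value is within $\epsilon$ of the best attained outside a fraction $\alpha$ of a continuous domain. The known general bounds require at least $1/\alpha$ steps, which is no better than uniform sampling. We prove that on the $N$-dimensional ball, for {\it any} criterion with three bounded derivatives, ordinary simulated annealing reaches $\alpha=\exp(-cN\epsilon^{2/3})$ in polynomially many steps. The rate is optimal: decreasing $\epsilon$ by a constant factor forces every algorithm to make $\alpha^{-\Omega(1)}$ evaluations. Neither uniform sampling nor gradient ascent with restarts attains it. No convexity, isoperimetry or mixing is assumed, and the chain may remain far from equilibrium throughout. The proof shows that the metastable distributions of the chain satisfy second-order optimality conditions in a stochastic control problem.
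\end{abstract}

Finding the global maximum of a smooth function $U(\theta)$ of $N$ continuous variables takes, in the worst case, a number of evaluations exponential in $N$. Simulated annealing \cite{KGV} is nevertheless applied to such functions, and stopped long before it could have explored their domain. It is natural to ask what has been achieved by then.

Lecchini-Visintini, Lygeros and Maciejowski \cite{LLM07}, building on Vidyasagar \cite{Vid}, proposed a way to measure this. They call $\theta$ an approximate global optimizer if the points which improve on $U(\theta)$ by more than $\epsilon$ occupy at most a fraction $\alpha$ of the domain. They proved that the equilibrium distribution of the chain, at an inverse temperature of order $\epsilon^{-1}\log(1/\alpha)$, is concentrated on such points. They also anticipated that Markov chain methods would match or outperform uniform independent sampling, which needs about $1/\alpha$ samples. However, their guarantee applies once the chain is close to equilibrium, and their general bound on the time that this takes is at least $(1/\alpha)^{1/\epsilon}$ \cite[Proposition 9]{LLM10}. In high dimension a smooth criterion is nearly constant outside an exponentially small set, so it is the exponentially small values of $\alpha$ which matter.

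Later results are mainly of three kinds. Global guarantees for general smooth criteria, e.g.~\cite{HKS,RRT}, involve a spectral gap which can be exponentially small. Polynomial-time global guarantees hold for concave and nearly concave criteria \cite{KV,BLNR}, or under isoperimetric or transport conditions which keep the chain near equilibrium \cite{GTC,HMRW,HJLWZ}. Without such conditions, one can guarantee a local optimizer \cite{ZLC} or a locally stationary distribution \cite{BCESZ,LMRRW}. Liu et al.~\cite{LMRRW} have turned local stationarity into performance guarantees for several specific problems, and their work is the closest to ours in method.

In this paper we give a guarantee which is global, takes polynomial time, and holds for every smooth criterion on the unit ball. Suppose that the $i$-th derivatives of $U$ are bounded by $K^i$ for $i\le 3$, and let
\begin{equation}\label{eq:s}
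s=\frac{K^2\log(1/\alpha)}{N}\,.
\end{equation}
We show that simulated annealing attains an imprecision $\epsilon$ of order $s^{3/2}$. In the worst case uniform sampling is limited to order $s^{1/2}$, gradient ascent to order $s$, and no efficient algorithm improves on $s^{3/2}$. For example, with $K=1$ and $\epsilon=N^{-1/2}$, annealing reaches $\alpha=\exp(-cN^{2/3})$ in polynomial time.

Two ideas from elsewhere underlie the proof. One is the observation, used by Nesterov and Polyak \cite{NP}, that a point satisfying second-order optimality conditions is optimal up to the cube of the distance from it. The other is the representation of entropy as the cost of steering a Brownian motion \cite{Fol,BD,Leh}. We use the latter to apply the former to the distribution of the chain. Our purpose is to locate the boundary between polynomial and exponential time. The polynomial that we obtain has a high degree and is not meant as a practical stopping rule.

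The paper proceeds as follows. {\it Simulated annealing} describes the criteria and the algorithm. {\it Convergence} explains why equilibrium cannot be used and what replaces it. {\it Finite-time guarantees} contains the main result and the lower bounds, and {\it Conclusions} sums up. The proofs are in the appendices.

\section{Simulated annealing}

Simulated annealing runs a Metropolis chain whose equilibrium distribution is sharpened as time goes on. We analyze the method in its traditional form, with random-walk proposals, Boltzmann distributions and geometric cooling. It uses only values of the criterion and remembers only its current state.

\subsection{Our setting}

The domain $\bm\Theta$ is the closed unit ball of $\R^N$ and $\lambda$ is the uniform probability measure on it. The criterion $U:\bm\Theta\to[0,1]$ is measurable and is to be maximized. Norms are Euclidean or operator norms. The letters $c$ and $C$ denote positive absolute constants which may change from line to line. We require $U$ to be close to a smooth function, but it need not itself be continuous.

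\begin{definition}
Let $K\ge1$ and $\eta\ge0$. The criterion $U$ is $(K,\eta)$-regular if $W\le U\le W+\eta$ for some $C^2$ function $W:\bm\Theta\to[0,1]$ such that $|\nabla W|\le K$, $\|\nabla^2W\|\le K^2$ and $\nabla^2W$ is $K^3$-Lipschitz.
\end{definition}

The definition places no restriction on the local maxima or the barriers between them. Every polynomial of degree $d\ge1$ with values in $[0,1]$ on $\bm\Theta$ is $(d^2,0)$-regular, by Kellogg's inequality \cite{Kel}. If $g$ is any measurable function with values in $[0,1]$ and $\bm\xi$ is a standard Gaussian vector, then $U(\theta)=\E\,g(\theta+\nu\bm\xi)$ is $(\max\{1,2/\nu\},0)$-regular.

The equilibrium distribution at inverse temperature $J$ is $\pi^{(J)}(d\theta)\propto e^{JU(\theta)}\lambda(d\theta)$. The algorithm starts from a uniform point and goes through stages $j=0,\dots,n$, with inverse temperatures $J_j=2^j$ ending at $J=2^n$. Each stage has $m$ steps. In each step the chain stays where it is with probability $1/2$, and otherwise applies a Markov kernel $M_j$ which is reversible with respect to $\pi^{(J_j)}$. We write $\bm\theta_j$ for the state at the end of stage $j$ and $\mu_j$ for its distribution. The output is $\bm\theta_n$.

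Our main example of $M_j$ is the {\it random-walk kernel}. It proposes
$$
\theta'=\theta+b\,\bm\xi,\qquad b=\frac1{40NKJ}\,,
$$
rejects if $\theta'\notin\bm\Theta$, and otherwise accepts with probability $\min\{1,e^{J_j[U(\theta')-U(\theta)]}\}$.

{\it Remark 1:} The equilibrium densities of \cite{LLM07} are proportional to $[U+\delta]^J$. For $\delta=1$ these are the Boltzmann densities of $\log(1+U)$, which is $(2K,\eta)$-regular, so our guarantee holds for them with different constants. It also covers expected-value criteria, for which only unbiased samples in $[0,1]$ are available. Indeed, the acceptance probability is $J$-Lipschitz in $U(\theta')-U(\theta)$. In a run of $k$ steps, replacing each value by an average of $(Jk/\rho)^2$ fresh samples therefore changes the law of the output by at most $\rho$ in total variation.

\section{Convergence}

The guarantee of \cite{LLM07} subtracts from the confidence the distance between the law of the chain and $\pi^{(J)}$, in the norm $\|\mu-\mu'\|_\TV=\sup_A|\mu(A)-\mu'(A)|$. Smoothness does not make this distance small. We use the following bounds on the volume of a cap, where $e$ is a unit vector (see Appendix C):
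\begin{equation}\label{eq:cap}
e^{-4Nt^2}<\lambda\{\langle e,\theta\rangle\ge t\}\le e^{-Nt^2/2}.
\end{equation}
The upper bound holds for all $t\ge0$ and the lower bound for $3/\sqrt N\le t\le1/4$.

Let $U$ be a fixed smooth function of $\langle e,\theta\rangle$ which vanishes below $1/8$ and is a positive constant above $1/4$. For $J\ge CN$, nearly all the mass of $\pi^{(J)}$ lies in the cap $\{\langle e,\theta\rangle\ge1/8\}$. Until it enters this cap, the random-walk chain coincides with the chain for $U=0$, which is uniform at every step. Hence it enters within $k$ steps with probability at most $(k+1)e^{-N/128}$. The distance to equilibrium stays close to $1$ for an exponentially long time. For $K=1$, arguments through equilibrium are thus confined to $J\le CN$, where the imprecision $\log(1/\alpha)/J$ that they provide is at least of order $s$.

We rely instead on two properties which do not depend on the shape of the criterion. The first is that a further step hardly changes the distribution:
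\begin{equation}\label{eq:lazy}
\|\mu_j-\mu_jM_j\|_\TV\le 1/\sqrt m\,.
\end{equation}
Indeed, the number of applications of $M_j$ in stage $j$ is binomial with parameters $m$ and $1/2$. The distance between this law and its shift by one equals its largest atom, which is at most $1/\sqrt m$. Property (\ref{eq:lazy}) is a form of local stationarity \cite{LMRRW}. It is enjoyed, for example, by a chain trapped in a poor basin.

The second property is that nearby points have overlapping transitions, as in the theory of geometric random walks \cite{LS}.

\begin{definition}
A kernel $M$ has reach $\tau\in(0,1]$ if $\|M(\theta,\cdot)-M(\theta',\cdot)\|_\TV\le15/16$ whenever $|\theta-\theta'|\le\tau$.
\end{definition}

If $U$ is $(K,\eta)$-regular and $\eta\le1/J$, the random-walk kernels have reach $b/10$. This is checked in Appendix B.

\section{Finite-time guarantees}

We assess the output by the volume of the set of points which are appreciably better.

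\begin{definition}[\cite{LLM07}]
A point $\theta$ is an approximate global optimizer of $U$ with value imprecision $\epsilon$ and residual domain $\alpha$ if $\lambda\{\theta':U(\theta')>U(\theta)+\epsilon\}\le\alpha$.
\end{definition}

We call such a point an $(\epsilon,\alpha)$-optimizer. For $0<\alpha<1$ let $q(\alpha)=\inf\{y:\lambda\{U>y\}\le\alpha\}$. Then $\lambda\{U\ge q(\alpha)\}\ge\alpha$, and $\theta$ is an $(\epsilon,\alpha)$-optimizer exactly when $U(\theta)\ge q(\alpha)-\epsilon$. Throughout, $p=\log(1/\alpha)$ and $s=K^2p/N$, as in (\ref{eq:s}).

Let $\mu$ have density $e^\ell$ with respect to $\lambda$. Up to sign, $U-\ell/J$ is the free energy of $\mu$ at a point. For $\mu=\pi^{(J)}$ it is constant and at least $q(\alpha)-p/J$. Our first theorem says that almost the same bound holds for {\it every} locally stationary distribution, wherever its density is not too large.

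\begin{theorem}\label{th:static}
There are absolute constants $c_1,C_1>0$ with the following property. Let $N\ge12$, $J\ge1$, $0<\alpha\le\rho\le1/e$ and $s\le1$. Let $U$ be $(K,\eta)$-regular with $\eta\le1/J$, and let $M$ be a $\pi^{(J)}$-reversible kernel with reach $\tau$. Let $\mu=e^\ell\lambda$ be a probability measure such that $\sup(\ell-JU)-\inf(\ell-JU)\le J$ and
$$
\|\mu-\mu M\|_\TV\le c_1\,\rho^{12}\tau^6J^{-4}.
$$
Then
$$
\mu\Big\{\ell\le32p\ \mbox{ and }\ U-\frac\ell J\le q(\alpha)-C_1s^{3/2}-\frac{14p}{J}\Big\}<\rho\,.
$$
\end{theorem}
{\it Proof.} See Appendix A.

The idea is to describe a distribution by the control which steers a Brownian motion to it. Entropy then becomes an exactly quadratic cost, so the third derivative of the free energy comes from $U$ alone. Local stationarity implies that very small changes of the control bring no gain, even at second order. A large change can then gain no more than the cubic term of Taylor's formula.

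Theorem \ref{th:static} says nothing where the density is large. There, however, halving the temperature increases $U-\ell/J$ by $\ell/(2J)$, which is enough to carry the bound from one stage to the next. This leads to the main result.

\begin{theorem}\label{th:main}
There are absolute constants $C_2,C_3$ with the following property. Let $n\ge1$, $J=2^n$, $\sigma\in(0,1)$ and $\rho=(1-\sigma)/(4n)$. Let $U$ be $(K,\eta)$-regular with $\eta\le1/J$. Run simulated annealing with the random-walk kernels and
$$
m\ge C_3\,(NKJ/\rho)^{24}
$$
steps per stage. Then, with probability at least $\sigma$, the output is an $(\epsilon,\alpha)$-optimizer for all $\alpha\in(0,\rho]$ simultaneously, where
\begin{equation}\label{eq:main}
\epsilon=C_2\left[\frac{K^2\log(1/\alpha)}{N}\right]^{3/2}+\frac{31\log(1/\alpha)}{J}\,.
\end{equation}
The same holds for any reversible kernels with reach $\tau$, provided that $m\ge C_3J^8\tau^{-12}\rho^{-24}$.
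\end{theorem}
{\it Proof.} See Appendix B.

The second term in (\ref{eq:main}) has the order obtained in \cite{LLM07} for an exact sample from equilibrium. The first term is the whole price of not waiting for equilibrium. Given $\epsilon\in(0,1)$, each term is at most $\epsilon/2$ if
$$
\alpha=\exp\big(-cN\epsilon^{2/3}/K^2\big)\qquad\mbox{and}\qquad 62p/\epsilon\le J\le124p/\epsilon\,.
$$
Provided that $\alpha\le\rho$, this residual domain is reached in a number of steps polynomial in $N$, $K$, $1/\epsilon$ and $1/(1-\sigma)$. If $\eta=0$, a single schedule with $N^{3/2}\le J\le2N^{3/2}$ gives imprecision $Cs^{3/2}$ for every $\alpha\le\rho$ at once.

The next theorem shows that the rate cannot be improved. Its second part shows that the exponent $3/2$ is not merely a consequence of assuming only three derivatives. It persists, as a computational barrier, for explicitly given polynomials.

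\begin{theorem}\label{th:lower}
Let $s\le1/4$ and $\epsilon=s^{3/2}/800$.

(a) Let $p\ge36$. For every randomized algorithm which evaluates the criterion and its derivatives at $k$ points, there is a $(K,0)$-regular criterion for which it returns an $(\epsilon,\alpha)$-optimizer with probability at most $(k+1)\,\alpha^{1/32}$.

(b) Fix $s>0$, and let $K=1$ and $\alpha=e^{-sN}$. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm returns an $(\epsilon,\alpha)$-optimizer with probability $2/3$ for every $(1,0)$-regular cubic polynomial, given its coefficients.
\end{theorem}

Finally, the two simplest alternatives to annealing fall short by a power of $s$.

\begin{theorem}\label{th:rivals}
Fix $s\in(0,1/4]$, let $\alpha=e^{-sN}$ and let $N$ be sufficiently large.

(a) There is a $(1,0)$-regular criterion for which a uniform point is a $(\sqrt s/10,\alpha)$-optimizer with probability at most $\alpha^{1/32}$.

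(b) There is a $(1,0)$-regular criterion for which the projected gradient flow from a uniform point ever visits a $(cs,\alpha)$-optimizer with probability at most $2e^{-c_sN}$. Here $c_s>0$ depends only on $s$.
\end{theorem}
{\it Proof of Theorems \ref{th:lower} and \ref{th:rivals}.} See Appendix C.

{\it Remark 2:} The exponent has a geometric explanation. By concentration of measure, a set of volume $\alpha$ comes within a distance of order $\sqrt s/K$ of a typical point. Over this distance a smooth criterion is within order $s^{3/2}$ of a quadratic. This suggests that a method designed to form that quadratic and maximize it would reach the same rate when $\eta=0$. It does not account for annealing, which forms no model and wanders across the whole domain.

{\it Remark 3:} Some condition on the domain is needed. On the cube $[-N^{-1/2},N^{-1/2}]^N$, take a $3$-regular graph on $\zeta N$ of the coordinates, and let $U$ be $1/12$ times the sum of the squared differences along its edges. This criterion is convex and $(1,0)$-regular. Its maximum is proportional to the maximum cut and is at least $\zeta/4$. For $\delta<1/2$, a fraction $\delta^{\zeta N}$ of the cube attains $(1-2\delta)^2$ times the maximum. Taking $\delta$ and then $\zeta$ small, and rounding to a corner, a guarantee $Cs^{3/2}$ would give an approximation scheme for an APX-hard problem \cite{AK}.

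\section{Conclusions}

We have determined, up to a constant factor in the imprecision, what can be guaranteed in polynomial time when an arbitrary smooth criterion is maximized over a high-dimensional ball. The answer is $\epsilon\asymp[K^2\log(1/\alpha)/N]^{3/2}$, in the range where $1/\alpha$ is superpolynomial and $s\le1/4$, and simulated annealing attains it. On this class, the advantage over uniform sampling anticipated in \cite{LLM07} is real and exponentially large. The guarantee holds even when the chain does not approach equilibrium.

We have not tried to minimize the number of steps, and its true order is open. So is the corresponding rate on a general convex domain.

\appendix

\section{Proof of Theorem \ref{th:static}}

We first state the facts from stochastic control that we need. Let $\gamma$ be the standard Gaussian measure on $\R^{N+2}$ and let $B$ be a standard Brownian motion in $\R^{N+2}$. A {\it drift} is a process $u$ on $[0,1]$, progressively measurable for the filtration of $B$, whose cost $A(u)=\frac12\int_0^1|u|^2$ has finite mean. Its endpoint is $X^u=B_1+\int_0^1u$. Let $f$ be bounded and measurable. Every drift satisfies
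\begin{equation}\label{eq:BD}
\E[f(X^u)-A(u)]\le\log\textstyle\int e^f\,d\gamma\,,
\end{equation}
see \cite{BD} and \cite[Theorem 9]{Leh}. Equality holds for the {\it F\"ollmer drift} of $f$. Its endpoint has law proportional to $e^f\gamma$, and
$$
\Lambda:=f(X^u)-\log\textstyle\int e^fd\gamma=\int_0^1u\cdot dB+A(u)\,,
$$
see \cite[Theorem 2 and its proof, Theorem 4]{Leh}. Constructing this drift from the given $B$ requires pathwise uniqueness for the vector field $\nabla\log P_{1-t}e^f$, where $P$ is the heat semigroup. This holds because the field is Lipschitz in space, uniformly for $t$ bounded away from $1$. The exponential supermartingale of $-u/2$ gives $\E\,e^{A(u)/4-\Lambda/2}\le1$. Hence a F\"ollmer drift satisfies
\begin{equation}\label{eq:tail}
\Prob\{A(u)>2\Lambda+4y\}\le e^{-y}\qquad(y\ge0).
\end{equation}

\medskip\noindent{\it First part: the function $h=\ell-JU$ is almost locally constant.} Let
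$$
z(\theta)^2=\int\big(e^{[h(\theta')-h(\theta)]/2}-1\big)^2M(\theta,d\theta'),\qquad D=\int z^2d\mu,\qquad \hat h=h+2\log(1+4z),
$$
with $z\ge0$. The inequality $(\sqrt x-\sqrt y)^2\le\frac14(x-y)(\log x-\log y)$ and reversibility give
$$
D\le\tfrac12\Big(\int h\,d\mu-\int h\,d(\mu M)\Big)\le J\,\|\mu-\mu M\|_\TV\le\omega^3,\qquad \omega:=c_1^{1/3}\rho^4\tau^2/J .
$$
We take $c_1\le1$, so that $\omega\le1$.

Suppose that $|\theta-\theta'|\le\tau$. Then $M(\theta,\cdot)$ and $M(\theta',\cdot)$ dominate a common measure of mass $1/16$. The triangle inequality in $L^2$ of that measure gives
$$
\tfrac14\big|e^{h(\theta)/2}-e^{h(\theta')/2}\big|\le e^{h(\theta)/2}z(\theta)+e^{h(\theta')/2}z(\theta'),
$$
and so $e^{\hat h(\theta')/2}\ge e^{h(\theta)/2}(1-4z(\theta))$. If $z(\theta)\le1/8$, it follows that $\hat h(\theta')\ge h(\theta)-16z(\theta)$. If instead $z(\theta)>1/8$ or $|\theta-\theta'|>\tau$, we use $\hat h(\theta')\ge h(\theta')\ge h(\theta)-J$. Hence, for all $\theta$ and $\theta'$,
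\begin{equation}\label{eq:local}
h(\theta)\le\hat h(\theta')+16Jz(\theta)+J\,|\theta-\theta'|^6/\tau^6 .
\end{equation}

\medskip\noindent{\it Second part: passage to Gaussian space.} For $x\in\R^{N+2}$ let $\psi(x)$ consist of the first $N$ coordinates of $x/|x|$, with $\psi(0)=0$. Under $\gamma$, the point $\psi(x)$ has law $\lambda$ and is independent of $|x|$. Also
\begin{equation}\label{eq:psi}
|\psi(x+v)-\psi(x)|\le2|v|/|x|\,.
\end{equation}
From now on, functions on $\bm\Theta$ are regarded as functions on $\R^{N+2}$ by composition with $\psi$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ which is $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$, and put $V(x)=\chi(|x|/\sqrt N)\,W(x)$. Then $0\le V\le U$ everywhere. Moreover, $V\ge U-1/J$ on the set $O=\{|x|\ge\sqrt N/2\}$, and $\gamma(O)\ge1/2$. For $|x|\ge\sqrt N/4$ and $1\le i\le3$, the $i$-th derivatives of $\psi$ and of $|x|/\sqrt N$ along a unit vector are at most $CN^{-i/2}$. By the chain rule, for all $x$ and $v$,
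\begin{equation}\label{eq:taylor}
\big|V(x+v)-V(x)-\nabla V(x)\cdot v-\tfrac12v\cdot\nabla^2V(x)v\big|\le C\,(K|v|/\sqrt N)^3 .
\end{equation}

\medskip\noindent{\it Third part: tilting towards the exceptional set.} Let $q=q(\alpha)$ and $h_0=14p+C_1Js^{3/2}-Jq$. The set in the theorem is $E=\{\ell\le32p,\ h\ge h_0\}$. Suppose, for a contradiction, that $\mu(E)\ge\rho$. No constant $C$ below depends on $c_1$ or $C_1$. Put
$$
r=\log(1/\rho)\in[1,p],\qquad a=\frac r{32p},\qquad\kappa=1-a\ge\frac{31}{32},\qquad G(y)=\kappa y-(h_0-y)_+\,.
$$
The function $G$ is increasing and $2$-Lipschitz. Define the bounded functions
$$
g=\kappa JV+G(h),\qquad\hat g=\kappa JV+G(\hat h),
$$
and let $Z=\int e^gd\gamma$. We have $g\le\kappa\ell-(h_0-h)_+$. By Jensen's inequality, $\int e^{\beta\ell}d\lambda\le1$ for $0\le\beta\le1$, so $Z\le1$. On $\psi^{-1}(E)\cap O$ we have $g\ge\kappa\ell-1\ge\ell-r-1$. Hence
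$$
\rho^4\le\rho^2/(2e)\le Z\le1\,.
$$

Let $u$ be the F\"ollmer drift of $g$ and let $X=X^u$. The density of $X$ with respect to $\gamma$ is at most $\rho^{-4}e^{\kappa\ell-(h_0-h)_+}$. This has four consequences:
\begin{gather}
\E\,(h_0-h(X))_+\le4r,\qquad \Prob\{\ell(X)>32p(4+y)\}\le e^{-y}\quad(y\ge0),\label{eq:c12}\\
\E\,z(X)\le\rho^{-4}\sqrt D,\qquad \E\,|X|^{-12}\le C\rho^{-4}N^{-6}.\label{eq:c34}
\end{gather}
The first follows from $\E\,e^{(h_0-h(X))_+}\le\rho^{-4}$ and Jensen's inequality. The second follows from $\E\,e^{a\ell(X)}\le\rho^{-4}$ and Markov's inequality. The third follows from $\int ze^{\kappa\ell}d\lambda\le\sqrt D\,(\int e^{(2\kappa-1)\ell}d\lambda)^{1/2}\le\sqrt D$. The fourth uses the independence of $|x|$ and $\psi(x)$, together with $\int|x|^{-12}d\gamma=1/[N(N-2)\cdots(N-10)]$.

Next, the derivative of $e^{G(y)}$ is at most $2e^{\kappa y}$. Therefore
$$
e^{\hat g}-e^g\le\frac2\kappa\,e^{\kappa\ell}\big[(1+4z)^{2\kappa}-1\big]\le Ce^{\kappa\ell}(z+z^{2\kappa}).
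$$
Since $\int(z^2e^\ell)^\kappa d\lambda\le D^\kappa\le\sqrt D$, we obtain
\begin{equation}\label{eq:Zhat}
\log\textstyle\int e^{\hat g}d\gamma\le\log Z+C\rho^{-4}\sqrt D\,.
\end{equation}

\medskip\noindent{\it Fourth part: a competing drift.} The set $S=\{U\ge q\}\cap O$ has $\gamma(S)\ge\alpha/2$. Let $w$ be the F\"ollmer drift, for the same Brownian motion, of the function equal to $0$ on $S$ and to $\log(\alpha/(2J))$ elsewhere. Let $Y=X^w$. The log-density of $Y$ is at most $p+1$, and $\Prob\{Y\notin S\}\le1/J$. Hence
\begin{equation}\label{eq:Y}
\E\,A(w)\le p+1,\qquad J\,\E\,V(Y)\ge Jq-2\,.
\end{equation}
The log-density of $X$ is at most $\ell_++4p$. By (\ref{eq:tail}) and (\ref{eq:c12}), the sixth moments of $A(u)$ and $A(w)$ are therefore at most $Cp^6$. The vector $v=Y-X=\int_0^1(w-u)$ satisfies $|v|^2\le4A(u)+4A(w)$, so $\E|v|^{12}\le Cp^6$. Using (\ref{eq:c34}), the Cauchy--Schwarz inequality and $p\le N$, we get
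\begin{equation}\label{eq:v}
\E\,|v|^3\le Cp^{3/2},\qquad \E\,(|v|/|X|)^6\le C\rho^{-2}.
\end{equation}

\medskip\noindent{\it Fifth part: interpolation.} For real $t$, the drift $u+t(w-u)$ has endpoint $X+tv$. Define
$$
\varphi(t)=\E\big[\kappa JV(X+tv)+G(h(X))-A(u+t(w-u))\big].
$$
Then $\varphi(0)=\log Z\le0$. Apply (\ref{eq:local}) with $\theta=\psi(X)$ and $\theta'=\psi(X+tv)$, and use (\ref{eq:psi}). This gives
$$
\kappa JV(X+tv)+G(h(X))\le\hat g(X+tv)+32Jz(X)+2J\Big(\frac{2t|v|}{\tau|X|}\Big)^6 .
$$
By (\ref{eq:BD}) with $f=\hat g$, and by (\ref{eq:c34}), (\ref{eq:Zhat}) and (\ref{eq:v}),
\begin{equation}\label{eq:micro}
\varphi(t)-\varphi(0)\le CJ\rho^{-4}\big(\sqrt D+t^6/\tau^6\big).
\end{equation}
On the other hand, the cost of the drift is a quadratic polynomial in $t$. By (\ref{eq:taylor}) and (\ref{eq:v}) there are numbers $a_1$ and $a_2$ such that, for all $t$,
\begin{equation}\label{eq:cubic}
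|\varphi(t)-\varphi(0)-a_1t-a_2t^2|\le CJs^{3/2}|t|^3 .
\end{equation}
Use (\ref{eq:micro}) and (\ref{eq:cubic}) at $t=\pm t_0$, where $t_0=\tau\omega^{1/4}\le1$. Since $\sqrt D\le\omega^{3/2}=t_0^6/\tau^6$, we find
$$
a_1+a_2\le\frac{|a_1|t_0+a_2t_0^2}{t_0^2}\le\frac{CJ\omega}{\rho^4\tau^2}+CJs^{3/2}=Cc_1^{1/3}+CJs^{3/2}.
$$
Choose $c_1$ so that the first term on the right is at most $1$. Then (\ref{eq:cubic}) at $t=1$ gives
$$
\varphi(1)\le1+CJs^{3/2}.
$$
Finally, $G(y)\ge\kappa h_0-2(h_0-y)_+$. By (\ref{eq:c12}) and (\ref{eq:Y}),
$$
\varphi(1)\ge\kappa(Jq+h_0)-2-8r-(p+1)\ge\tfrac{31}{32}\big(14p+C_1Js^{3/2}\big)-12p>1+\tfrac12C_1Js^{3/2}.
$$
For a sufficiently large $C_1$ the last two displays contradict each other. \hfill$\Box$

\section{Proof of Theorem \ref{th:main}}

We begin with the reach of the random-walk kernels. Write $\theta=|\theta|e$ with $|e|=1$, and let
$$
H=\{\theta+b\xi:\ |\xi|^2\le10N,\ \langle e,\xi\rangle\le-1/4\}.
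$$
The proposal from $\theta$ lies in $H$ with probability at least $0.4-0.1=0.3$. We have $H\subset\bm\Theta$. This is clear if $|\theta|<1/2$, and otherwise $|\theta+b\xi|^2\le1-b/4+10Nb^2\le1$.

Let $|\theta-\theta'|\le b/10$. The proposals from $\theta$ and $\theta'$ are within $0.04$ in total variation, so the minimum of their densities has mass at least $0.26$ on $H$. Every point of $H$ is within $0.1/(KJ)$ of both $\theta$ and $\theta'$, so from either it is accepted with probability at least $e^{-1.1}$. As $0.26\,e^{-1.1}>1/16$, the kernels have reach $\tau=1/(400NKJ)$.

It remains to treat general kernels with reach $\tau$ and $m\ge c_1^{-2}J^8\tau^{-12}\rho^{-24}$. The events $\{U(\bm\theta_n)\ge q(\alpha)-\epsilon\}$ for different $\alpha$ are nested, so we may fix $\alpha\le\rho$. If $s>1$ or $N<12$ then $s>1/12$, and the claim is trivial for $C_2\ge42$. We therefore assume that $s\le1$ and $N\ge12$.

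Write $\mu_j=e^{\ell_j}\lambda$ and $h_j=\ell_j-J_jU$. By reversibility, a step of the chain replaces $e^h$ by an average of its values, which does not increase $\sup h-\inf h$. Raising the inverse temperature by $\Delta$ replaces $h$ by $h-\Delta U$. Since the chain starts from $\lambda$, it follows that $\sup h_j-\inf h_j\le J_j$. In particular $\ell_0\le2$. By (\ref{eq:lazy}), Theorem \ref{th:static} applies to every $\mu_j$ at inverse temperature $J_j$. Put
$$
L_j=\ell_j(\bm\theta_j),\qquad F_j=U(\bm\theta_j)-L_j/J_j,\qquad q'=q(\alpha)-C_1s^{3/2}.
$$
Each of the following $3n+1$ statements fails with probability at most $\rho$:
\begin{itemize}
\item[(i)] for $j<n$: if $L_j\le32p$ then $F_j\ge q'-14p/J_j$;
\item[(ii)] for $j\le n$: $L_j\ge-p$;
\item[(iii)] for $j<n$: $F_{j+1}\ge F_j+(L_j-p)/J_{j+1}$.
\end{itemize}
Statement (i) is Theorem \ref{th:static}. For (ii), note that $\mu_j\{\ell_j<-p\}\le e^{-p}\le\rho$. For (iii) we use an integral fluctuation identity of the kind found in \cite{Sei}. Let $Q$ be the kernel of the whole of stage $j+1$, and let $h^-=\ell_j-J_{j+1}U$. Since $Q$ preserves $\pi^{(J_{j+1})}$,
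$$
\E\,e^{h_{j+1}(\bm\theta_{j+1})-h^-(\bm\theta_j)}=\int e^{J_{j+1}U}\,Q(e^{h_{j+1}})\,d\lambda=\int e^{\ell_{j+1}}d\lambda=1 .
$$
Hence $h_{j+1}(\bm\theta_{j+1})\le h^-(\bm\theta_j)+p$, except with probability $e^{-p}\le\rho$. Dividing by $-J_{j+1}=-2J_j$ gives (iii).

With probability at least $1-4n\rho=\sigma$ all these statements hold. On this event we show by induction that $F_j\ge q'-30p/J_j$ for $1\le j\le n$. If $L_j\le32p$, which is always the case for $j=0$, then (i)--(iii) give
$$
F_{j+1}\ge q'-\frac{28p}{J_{j+1}}-\frac{2p}{J_{j+1}}\,.
$$
If $L_j>32p$, the induction hypothesis and (iii) give
$$
F_{j+1}\ge q'-\frac{60p}{J_{j+1}}+\frac{31p}{J_{j+1}}\,.
$$
In both cases the bound holds for $j+1$. Finally, (ii) gives $U(\bm\theta_n)=F_n+L_n/J\ge q'-31p/J$. This is (\ref{eq:main}) with $C_2=\max\{C_1,42\}$. \hfill$\Box$

\section{Proof of Theorems \ref{th:lower} and \ref{th:rivals}}

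The upper bound in (\ref{eq:cap}) is the standard bound for the unit sphere \cite{Ball}, and it passes to the ball by conditioning on the radius. The ratio of the volumes of the unit balls of $\R^{N-1}$ and $\R^N$ is at least $\sqrt{N/2\pi}$. The cap contains a cylinder of height $t$ and radius $\sqrt{1-4t^2}$, so its measure is at least $t\sqrt{N/2\pi}\,(1-4t^2)^{(N-1)/2}$. This gives the lower bound.

\medskip\noindent{\it Theorem \ref{th:lower}(a).} Let $\phi$ be one half of the distribution function of a sum of three independent uniform variables on $[0,1]$. Then $\phi(y)=0$ for $y\le0$ and $\phi(y)=y^3/12$ on $[0,1]$. For every unit vector $e$ the criterion
$$
U_e(\theta)=\phi\big(K\langle e,\theta\rangle-\sqrt s/4\big)
$$
is $(K,0)$-regular. Let $t=\sqrt s/(2K)$. By (\ref{eq:cap}), the cap $\{\langle e,\theta\rangle\ge t\}$ has measure greater than $\alpha$, and on it $U_e\ge s^{3/2}/768>\epsilon$. So an $(\epsilon,\alpha)$-optimizer must have $U_e>0$, that is, $\langle e,\theta\rangle>t/2$.

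Run the algorithm on the criterion $0$, and independently choose $e$ uniformly. Except with probability $(k+1)e^{-Nt^2/8}=(k+1)\alpha^{1/32}$, all $k$ queries and the output satisfy $\langle e,\theta\rangle<t/2$. In that case the run on $U_e$ is identical, and it fails. Some fixed $e$ therefore satisfies the claimed bound.

\medskip\noindent{\it Theorem \ref{th:lower}(b).} Under the Exponential Time Hypothesis, the norm $\|A\|_{2\to4}=\max_{|x|=1}\|Ax\|_4$ of a matrix cannot be approximated within any constant factor in polynomial time \cite[Theorem 2.5]{BBHKSZ}. The same reduction excludes randomized algorithms under the randomized hypothesis. The cubic form $F(x,y)=\sum_iy_i(Ax)_i^2$ has maximum $F^*=2\cdot3^{-3/2}\|A\|_{2\to4}^2$ on the unit ball. So it suffices to show that an algorithm as in (b) approximates $F^*$ within a constant factor. We add unused variables if necessary to make $N$ large.

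Let $e$ be a maximizer and let $t=\sqrt s/4$. For every $\theta$ and every real $\xi$,
$$
F(\theta+2\xi e)-2F(\theta+\xi e)+2F(\theta-\xi e)-F(\theta-2\xi e)=12F^*\xi^3 .
$$
For each $\xi\in[t,2t]$, one of these four points has $|F|\ge2F^*t^3$. Hence this inequality holds on a subset of length at least $t/4$ of the segment from $\theta-4te$ to $\theta+4te$. Integrate over $\theta\perp e$ with $|\theta|^2\le1-s$, and use that $F$ is odd. For large $N$ we obtain
$$
\lambda\{F\ge2F^*t^3\}\ge(t/8)\sqrt{N/2\pi}\;e^{-sN}>\alpha .
$$
If $F^*\le R\le2F^*$, then $U=\frac12+F/(6R)$ is $(1,0)$-regular, because the symmetric trilinear form of $F$ has norm $F^*$ \cite{Ban}. Its quantile satisfies $q(\alpha)\ge\frac12+s^{3/2}/384$, so every $(\epsilon,\alpha)$-optimizer has $F\ge s^{3/2}F^*/200$. The largest entry of $A$ determines $F^*$ within a polynomial factor. Try every power of two in this range as $R$, and keep the largest value of $F$ found on the ball. This approximates $F^*$ within the constant factor $200s^{-3/2}$.

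\medskip\noindent{\it Theorem \ref{th:rivals}.} Let $x$ and $y$ be the first two coordinates of $\theta$. For (a), take $U=(1+x)/2$. By (\ref{eq:cap}), $q(\alpha)\ge\frac12+\sqrt s/4$. A $(\sqrt s/10,\alpha)$-optimizer therefore has $x\ge\sqrt s/4$, which has probability at most $\alpha^{1/32}$.

For (b), fix a smooth $\chi:\R\to[0,1]$ which is $1$ on $[-1/4,1/4]$ and $0$ outside $(-1/2,1/2)$. Take
$$
U=g\,(1+x)/2+c_0\,y^2\chi(x),\qquad g=c_0s/40 .
$$
The absolute constant $c_0$ is chosen so small that $U$ is $(1,0)$-regular and the gradient of the second term has norm at most $|y|$. By (\ref{eq:cap}), applied to $y$ and then conditionally to $x$, the set $\{y\ge\sqrt s/3,\ |x|\le1/4\}$ has measure greater than $\alpha$ for large $N$. Hence $q(\alpha)\ge c_0s/9$.

The projected flow has the form $\dot\theta=\nabla U-\zeta\theta$ with $0\le\zeta\le|\nabla U|$. Thus $|y(t)|\le|y(0)|e^t$. As long as $x\le1/2$ and $|y|\le g/12$, we have
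$$
\dot x\ge g/2-|y|-\tfrac12(g/2+|y|)\ge g/8 .
$$
Suppose that $|y(0)|\le(g/12)e^{-12/g}$, which by (\ref{eq:cap}) fails with probability at most $2e^{-c_sN}$. Then the flow reaches $\{x\ge1/2\}$ by time $12/g$, with $|y|\le g/12$ until it does so. It never leaves this set, since $\dot x>0$ near $x=1/2$. Therefore $U\le2g=c_0s/20$ along the whole trajectory, and no point on it is a $(c_0s/20,\alpha)$-optimizer. \hfill$\Box$

\end{document}
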